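# A short proof of Saumard's theorems on AIC and the slope heuristics for histogram density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary and self-contained proof of Saumard's theorems on the selection of a histogram by penalized maximum likelihood. The assumptions are his. The density is bounded and bounded away from zero, the partitions are lower regular and form a rich collection of polynomial size, the bias decays polynomially, and the sample is large enough. A penalty below a fixed fraction of half the AIC penalty then selects a model of nearly maximal dimension. If the bias also has a polynomial lower bound, AIC satisfies a pathwise Kullback-Leibler oracle inequality whose constant tends to one, and we obtain a polynomial rate for this convergence. The proof uses no empirical process theory. Once the cell counts are replaced by independent Poisson variables, a single Chernoff bound controls all the random terms.

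**Keywords:** Histograms, maximum likelihood, AIC, slope heuristics, oracle inequality, Poissonization.

## 1 Introduction

This paper concerns the choice of a partition for a histogram estimator by penalized maximum likelihood. Akaike's criterion [2] charges $(D-1)/n$ for a partition with $D$ cells, where $n$ is the sample size. The slope heuristics of Birgé and Massart [7], developed by Arlot and Massart [4], predicts that selection breaks down below a certain minimal penalty, and that twice this penalty is optimal. Arlot [3] surveys the subject.

Castellan [9] proved nonasymptotic oracle inequalities for histograms, with leading constants bounded away from one (see also Massart [10, Chapter 7]). Saumard [13] then established the slope heuristics for bounded log-densities and polynomial collections of lower regular partitions, under the richness and bias conditions recalled in Section 3.2. His Theorem 13 shows that selection fails below half the AIC penalty, and his Theorem 14 that AIC is optimal to first order.

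Both results rest on his Theorem 10, which says that the true and empirical excess risks on a model of moderate dimension are close to $(D-1)/(2n)$. Its proof studies empirical processes on slices of the model. It combines symmetrization, the contraction principle, and inequalities of Hoffmann-Jørgensen, Ledoux, Bousquet and Klein-Rio. The selection theorems are then obtained by adapting proofs written for regression.

Saumard and Navarro [14] gave a more direct treatment of the excess risks, improved the deviation terms, and proved oracle inequalities that allow unbounded log-densities. They rely on a refinement of the chi-square concentration inequality of [9, 10], which comes from Talagrand-type inequalities for suprema of empirical processes.

We prove Theorems 10, 13 and 14 of [13] in full from two elementary facts, whose short proofs are included. One is Chernoff's bound. The other is that multinomial counts may be replaced by independent Poisson counts if failure probabilities are multiplied by $e\sqrt n$. This loss is harmless, because the theorems only ask for polynomially small failure probabilities. With Poisson counts, the chi-square statistic is a sum of $D$ independent variables of mean exactly one, so its location and both of its tails are obtained together. The resulting estimate holds for small and large models alike. This also shortens the selection argument, where one inequality locates both the selected model and the oracle.

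The ingredients have precedents. Conditioning Poisson variables is a classical way to study multinomial statistics (Morris [12]), and the factor $e\sqrt n$ is in Mitzenmacher and Upfal [11, Section 5.4]. The closest argument we know is that of Canonne, Sun and Suresh [8], who use Poissonization and cellwise truncation to bound the upper deviations of the Kullback-Leibler loss of the Laplace estimator. Integrating cellwise exponential tails is a device of Baraud and Birgé [5] and of Agrawal [1]. The comparison of the Kullback-Leibler divergence with quadratic quantities is found in Barron and Sheu [6] and Castellan [9]. The decomposition of the criterion and the use of two reference models follow Arlot and Massart [4]. Our contribution is the resulting short and complete proof.

Section 2 fixes the notation, Section 3 states the results, and Section 4 contains all the proofs.

## 2 Framework and notations

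### 2.1 Maximum Likelihood Estimation

Let $\xi_1,\dots,\xi_n$ be independent with law $P=s_*\,d\mu$, where $\mu$ is a known probability measure on a measurable space $\mathcal Z$ and $s_*>0$. Let $P_n$ be the empirical measure, and write $Pf$ and $P_nf$ for integrals. The loss of a density $s$ is the Kullback-Leibler divergence
$$\ell(s_*,s)=P\ln(s_*/s).$$
Throughout the paper, $n\ge3$ and
$$L=\ln n .$$

### 2.2 Histogram models

A model $M$ is given by a partition $\Lambda_M$ of $\mathcal Z$ into $D_M$ cells of positive $\mu$-measure. The projection of $s_*$ and the maximum likelihood estimator are
$$s_M=\sum_{I\in\Lambda_M}\frac{P(I)}{\mu(I)}\mathbf 1_I,\qquad s_n(M)=\sum_{I\in\Lambda_M}\frac{P_n(I)}{\mu(I)}\mathbf 1_I .$$
The true and empirical excess risks on $M$ are
$$p_1(M)=P\ln\frac{s_M}{s_n(M)}=\sum_I P(I)\ln\frac{P(I)}{P_n(I)},\qquad p_2(M)=P_n\ln\frac{s_n(M)}{s_M}=\sum_I P_n(I)\ln\frac{P_n(I)}{P(I)},$$
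where $0\ln0=0$, and $p_1(M)=+\infty$ if a cell is empty. We also set
$$b(M)=\ell(s_*,s_M),\qquad d(M)=\frac{D_M-1}{2n},\qquad \ell(M)=\ell(s_*,s_n(M))=b(M)+p_1(M).$$
Thus $b(M)$ is the bias and $2d(M)$ is the AIC penalty.

### 2.3 Reduction to the chi-square statistic

Both excess risks are governed by Pearson's statistic.

**Lemma 1.** *Let $u_I=P_n(I)/P(I)-1$ and $Q=n\sum_{I\in\Lambda_M}P(I)u_I^2$. If $\max_I|u_I|\le\rho\le1/2$, then*
$$|2np_j(M)-Q|\le2\rho Q,\qquad j=1,2 .$$

## 3 Results

We first consider a fixed model and then turn to model selection.

### 3.1 True and empirical risks bounds

The basic estimate only requires the expected cell counts to be large enough.

**Proposition 2.** *Let $D=D_M$ and $\lambda=n\min_{I\in\Lambda_M}P(I)$, and let $1\le x\le\lambda/16$. With probability at least $1-11D\sqrt n\,e^{-x}$,*
$$|2np_j(M)-(D-1)|\le100\left(\sqrt{Dx}+x+D\sqrt{x/\lambda}\right),\qquad j=1,2 .$$

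Relative errors will be measured by
$$r_n(M)=\max\left\{\sqrt{\frac{L}{D_M}},\ \sqrt{\frac{D_ML}{n}}\right\}.$$

**Theorem 3.** *Let $\alpha,A_+,A_{\min},A_\Lambda>0$, and suppose that*
$$s_*\ge A_{\min},\qquad D_M\min_{I\in\Lambda_M}\mu(I)\ge A_\Lambda,\qquad D_M\le A_+n/L^2\le n .$$
*There are $C$ and $n_0$, depending only on these four constants, such that for $n\ge n_0$, with probability at least $1-n^{-\alpha}$,*
$$|p_j(M)-d(M)|\le\frac Cn\left(\sqrt{D_ML}+L+D_M\sqrt{\frac{D_ML}{n}}\right),\qquad j=1,2.\tag{1}$$

If $D_M\ge L\ge2$, the right side of (1) is at most $12C\,r_n(M)\,d(M)$. With $A_0=\sqrt{12C}$ and $\varepsilon_n(M)=A_0\sqrt{r_n(M)}$, both excess risks therefore equal $d(M)$ up to a relative error $\varepsilon_n^2(M)$. This contains Theorem 10 of [13]. That theorem assumes $D_M\ge A_-L^2$, so that $\varepsilon_n(M)\le1$ for large $n$, and gives the relative errors $\varepsilon_n(M)$ for $p_1$ and $\varepsilon_n^2(M)$ for $p_2$. Inequality (1) also gives $p_j(M)=O((D_M\vee L)/n)$, which is Theorem 12 of [13]. The rates in (1) are those already found in [14].

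### 3.2 Model Selection

Let $\mathcal M_n$ be a collection of models, and let $\operatorname{pen}:\mathcal M_n\to\mathbb R_+$ be a penalty, possibly depending on the data. The selected model and the oracle are any
$$\widehat M\in\arg\min_{M\in\mathcal M_n}\{-P_n\ln s_n(M)+\operatorname{pen}(M)\},\qquad M_*\in\arg\min_{M\in\mathcal M_n}\ell(M).$$

#### 3.2.1 Set of assumptions (SA)

These are the assumptions of [13]. All constants are positive and independent of $n$, and conditions on $M$ apply to every $M\in\mathcal M_n$.

- **(P1)** $\operatorname{Card}(\mathcal M_n)\le c_{\mathcal M}n^{\alpha_{\mathcal M}}$.
- **(P2)** $D_M\le A_+n/L^2\le n$.
- **(P3)** Some $M_0,M_1\in\mathcal M_n$ satisfy $\sqrt n\le D_{M_0}\le c_{\rm rich}\sqrt n$ and $D_{M_1}\ge A_{\rm rich}\,n/L^2$.
- **(Abd)** $A_{\min}\le s_*\le A_*$.
- **(Ap$_u$)** $b(M)\le C_+D_M^{-\beta_+}$.
- **(Alr)** $D_M\min_{I\in\Lambda_M}\mu(I)\ge A_\Lambda$.

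**Theorem 4** (Theorem 13 of [13]). *Assume (SA), and let $A_{\rm pen}\in[0,1)$ and $A_p>0$. Suppose that, with probability at least $1-A_pn^{-2}$, every $M\in\mathcal M_n$ satisfies*
$$0\le\operatorname{pen}(M)\le A_{\rm pen}\frac{D_M-1}{2n}.$$
*Put $A_2=(1-A_{\rm pen})A_{\rm rich}/2$. For $n\ge n_0((\mathrm{SA}),A_{\rm pen})$, with probability at least $1-(A_p+1)n^{-2}$,*
$$D_{\widehat M}\ge A_2\frac{n}{(\ln n)^2}\qquad\text{and}\qquad \ell(\widehat M)\ge(\ln n)\,\ell(M_*).$$

**Theorem 5** (Theorem 14 of [13]). *Assume (SA) and, for some $C_->0$ and $\beta_-\ge\beta_+$,*

- **(Ap)** $b(M)\ge C_-D_M^{-\beta_-}$ *for every* $M\in\mathcal M_n$.

*Let $\delta\in[0,1/2)$ and $A_p>0$. Suppose that, with probability at least $1-A_pn^{-2}$, every $M\in\mathcal M_n$ with $D_M\ge A_+L^2$ satisfies*
$$(1-\delta)\frac{D_M-1}{n}\le\operatorname{pen}(M)\le(1+\delta)\frac{D_M-1}{n}.\tag{2}$$
*Fix $A_0>0$ and $\eta$ with $(1-\beta_+)_+/2<\eta<1/2$, and put*
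$$\theta_n=\sup\left\{A_0\sqrt{r_n(M)}\ :\ M\in\mathcal M_n,\ A_+L^3\le D_M\le n^{\eta+1/2}\right\}.$$
*For $n\ge n_0$, with probability at least $1-(A_p+1)n^{-2}$, we have $D_{\widehat M}\le n^{\eta+1/2}$ and*
$$\ell(\widehat M)\le\left(\frac{1+2\delta}{1-2\delta}+\frac{5\theta_n}{(1-2\delta)^2}\right)\ell(M_*).\tag{3}$$
*On the same event, (3) also holds with $\theta_n$ replaced by*
$$C\sqrt{\ln n}\;n^{-\nu},\qquad \nu=\frac{\min(\beta_+,1)}{4\max(\beta_-,1)} .$$
*Here $C$ and $n_0$ depend only on the constants in (SA) and on $C_-,\beta_-,\delta,\eta,A_0$.*

#### 3.2.2 Comments

The sequence $\theta_n$ of [13] corresponds to one value of $A_0$, determined by (SA). By its definition and (P2),
$$\theta_n\le A_0\max(A_+,1/A_+)^{1/4}(\ln n)^{-1/4}.$$
Theorem 5 therefore contains the original statement. The polynomial remainder is a by-product of the proof. For AIC, which is the case $\delta=0$, it gives the leading constant $1+O(\sqrt{\ln n}\,n^{-\nu})$.

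The elementary inequalities of [1] and [8] do not by themselves give Theorem 3. Agrawal concentrates $p_2$ around its mean by negative association, which leaves that mean to be estimated and $p_1$ to be treated. The bound of Canonne, Sun and Suresh is one-sided, has larger logarithmic factors, and uses a coupling to compare Poisson and multinomial expectations. The proof below never needs the expectation of an excess risk.

Our method relies on cell counts and is specific to histograms. The argument of [13] was designed with other linear models in view, and Section 4.1 of that paper notes that explicit formulas would avoid the slices for histograms. We do not reprove the oracle inequalities of [14] for unbounded log-densities.

## 4 Proofs

The two probabilistic tools, Lemmas 7 and 8, are stated and proved in Section 4.4. The letter $C$ denotes a positive constant that may change from line to line. From the proof of Theorem 3 onwards, $n$ is taken large enough. Both $C$ and the threshold on $n$ depend only on the constants allowed in the statement being proved, and never on the model.

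### 4.1 Proof of Section 2

**Proof of Lemma 1.** Since $\sum_IP(I)u_I=0$, we have $p_j(M)=\sum_IP(I)h_j(u_I)$, where
$$h_1(u)=u-\ln(1+u)=\sum_{k\ge2}\frac{(-u)^k}{k},\qquad h_2(u)=(1+u)\ln(1+u)-u=\sum_{k\ge2}\frac{(-u)^k}{k(k-1)} .$$
For $|u|\le\rho\le1/2$, both series give $|2h_j(u)-u^2|\le\frac23\sum_{k\ge3}|u|^k\le2\rho u^2$. Multiply by $nP(I)$ and sum over $I$. ∎

### 4.2 Proofs of Section 3.1

**Proof of Proposition 2.** Let $N_I$, $I\in\Lambda_M$, be independent Poisson variables with means $\lambda_I=nP(I)\ge\lambda$, and put
$$Z_I=\frac{N_I-\lambda_I}{\sqrt{\lambda_I}},\qquad Y_I=\min(Z_I^2,\lambda).$$
Lemma 7(i), at level $y/4$, gives $\mathbb P(Z_I^2>y)\le2e^{-y/4}$ for $0<y\le\lambda$. Hence
$$\mathbb P(Y_I>y)\le2e^{-y/4}\qquad\text{for all }y>0 .$$
It follows that $X_I=Y_I/8$ satisfies
$$\mathbb E\left[X_I^2e^{X_I}\right]=\int_0^\infty(u^2+2u)e^u\,\mathbb P(X_I>u)\,du\le2\int_0^\infty(u^2+2u)e^{-u}\,du=8 .$$
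The truncation barely changes the mean. Indeed $\mathbb EZ_I^2=1$, $\mathbb EZ_I^4=3+1/\lambda_I\le4$ and $(z-\lambda)_+\le z^2/(4\lambda)$, so
$$0\le1-\mathbb EY_I=\mathbb E(Z_I^2-\lambda)_+\le1/\lambda .$$

Apply Lemma 7(ii) to the $X_I$ with $v=8D$, and apply the tail bound for each $Z_I^2$ at $y=4x\le\lambda$. Outside an event of probability at most $2(D+1)e^{-x}$, we have $Y_I=Z_I^2\le4x$ for all $I$, and $|\sum_I(Y_I-\mathbb EY_I)|\le16\max(\sqrt{8Dx},x)$. Therefore
$$\max_IZ_I^2\le4x\qquad\text{and}\qquad\Big|\sum_IZ_I^2-D\Big|\le46\sqrt{Dx}+16x+\frac D\lambda .\tag{4}$$

Statement (4) is a property of the vector $(N_I)$. By Lemma 8, the observed counts $(nP_n(I))$ have this property except with probability at most
$$2e\sqrt n\,(D+1)e^{-x}\le11D\sqrt n\,e^{-x}.$$
For these counts $Z_I=\sqrt{\lambda_I}\,u_I$ and $\sum_IZ_I^2=Q$. So Lemma 1 applies with $\rho=2\sqrt{x/\lambda}\le1/2$, and
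$$|2np_j(M)-(D-1)|\le2\rho Q+|Q-D|+1\le2\rho D+2|Q-D|+1 .$$
By (4), together with $1\le x$ and $1/\lambda\le\sqrt{x/\lambda}$, this is at most $92\sqrt{Dx}+33x+6D\sqrt{x/\lambda}$. ∎

**Proof of Theorem 3.** Take $x=(\alpha+2)L$. For large $n$,
$$\lambda\ge\frac{A_{\min}A_\Lambda\,n}{D_M}\ge\frac{A_{\min}A_\Lambda}{A_+}L^2\ge16x .$$
Proposition 2 and the first of these inequalities give (1). The failure probability is at most $11n^{3/2}n^{-\alpha-2}\le n^{-\alpha}$. ∎

### 4.3 Proofs of Section 3.2

We omit the argument $M$ when it is clear. Put
$$w=(P_n-P)\ln\frac{s_*}{s_M},\qquad R=b+d,\qquad \Delta=|p_1-d|+|p_2-d|+|w| .$$
Adding $P_n\ln s_*$ to the penalized criterion shows that $\widehat M$ minimizes $\operatorname{crit}=b+w-p_2+\operatorname{pen}$. By the definition of $\Delta$,
$$|\ell-R|\le\Delta\qquad\text{and}\qquad|\operatorname{crit}-(b-d+\operatorname{pen})|\le\Delta .\tag{5}$$

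**Lemma 6.** *Assume (SA). For large $n$, with probability at least $1-n^{-2}$, every $M\in\mathcal M_n$ satisfies*
$$\Delta(M)\le\frac{C}{\sqrt L}\left(R(M)+\frac{L^2}{n}\right),\tag{6}$$
*and every $M\in\mathcal M_n$ with $D_M\ge L$ satisfies*
$$\Delta(M)\le C\,r_n(M)\,R(M).\tag{7}$$

**Proof.** Let $f=\ln(s_*/s_M)$ and $B=\ln(A_*/A_{\min})$. Then $|f|\le B$ and $Pe^{-f}=\int s_M\,d\mu=1$. By Taylor's formula,
$$b=Pf=P(e^{-f}-1+f)\ge\tfrac12e^{-B}Pf^2 .$$
So Lemma 7(ii) applies to the $f(\xi_i)$ with $v=2e^{2B}nb$. Taking $\alpha=\alpha_{\mathcal M}+3$ and $x=\alpha L$, we get $|w|\le C(\sqrt{bL/n}+L/n)$ with probability at least $1-2n^{-\alpha}$.

Combine this with Theorem 3, using $D_M\le2nR+1$ and $D_ML/n\le A_+/L\le1$. By a union bound, outside an event of probability at most $3c_{\mathcal M}n^{-3}\le n^{-2}$, all models satisfy
$$\Delta\le C\left(\sqrt{\frac{RL}{n}}+\frac Ln+R\sqrt{\frac{D_ML}{n}}\right).$$
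Now (6) follows from $2\sqrt{RL/n}\le L^{-1/2}(R+L^2/n)$ and $D_ML/n\le A_+/L$. If $D_M\ge L\ge2$, then $r_n(M)\le1$ and $R\ge D_M/(4n)$. Hence $L/n\le4R\,r_n(M)^2$, and (7) follows. ∎

We now work on the intersection of the event of Lemma 6 and the event on which the penalty bounds hold. It has probability at least $1-(A_p+1)n^{-2}$, and the rest of the argument is deterministic. Put $\gamma=\min(\beta_+,1)/2$. By (P3), (Ap$_u$), (5) and (6),
$$\ell(M_*)\le\ell(M_0)\le R(M_0)+\Delta(M_0)\le Cn^{-\gamma}.\tag{8}$$

**Proof of Theorem 4.** By (P2), $d\le A_+/(2L^2)$. So (6) gives $\Delta\le b+CL^{-5/2}$ for every model. Then (5) yields
$$-d(\widehat M)-CL^{-5/2}\le\operatorname{crit}(\widehat M)\le\operatorname{crit}(M_1)\le2b(M_1)-(1-A_{\rm pen})\,d(M_1)+CL^{-5/2}.$$
By (P3) and (Ap$_u$), we have $d(M_1)\ge A_{\rm rich}/(2L^2)-1/(2n)$ and $b(M_1)\le L^{-5/2}$. Hence
$$d(\widehat M)\ge A_2L^{-2}-CL^{-5/2}.$$
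For large $n$ this gives $D_{\widehat M}\ge2n\,d(\widehat M)\ge A_2n/L^2$. It also gives
$$\ell(\widehat M)\ge R(\widehat M)-\Delta(\widehat M)\ge d(\widehat M)-CL^{-5/2}\ge\frac{A_2}{2L^2},$$
which exceeds $L\,\ell(M_*)$ by (8). ∎

**Proof of Theorem 5.** Put $\kappa=1-2\delta\in(0,1]$.

*Step 1: the dimensions of $\widehat M$ and $M_*$.* Every model satisfies
$$\operatorname{pen}\ge2(1-\delta)d-A_+L^2/n .$$
This follows from (2) when $D_M\ge A_+L^2$, and from $\operatorname{pen}\ge0$ otherwise. By (5) and (6), every model therefore satisfies
$$\min(\operatorname{crit},\ell)\ge\kappa R-\Delta-\frac{A_+L^2}{n}\ge\frac\kappa2R-\frac{CL^2}{n}.\tag{9}$$
On the other hand, (2) applies to $M_0$, so (5) and (8) give
$$\operatorname{crit}(\widehat M)\le\operatorname{crit}(M_0)\le2R(M_0)+\Delta(M_0)\le Cn^{-\gamma},\qquad \ell(M_*)\le Cn^{-\gamma}.$$
Thus (9) shows that $R(M)\le Cn^{-\gamma}$ for both $M\in\{\widehat M,M_*\}$. Since $R(M)\ge C_-D_M^{-\beta_-}+(D_M-1)/(2n)$, both models satisfy
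$$C^{-1}n^{\gamma/\beta_-}\le D_M\le Cn^{1-\gamma}.\tag{10}$$
As $1-\gamma=\frac12+\frac12(1-\beta_+)_+<\frac12+\eta$, both dimensions lie in $[A_+L^3,\,n^{\eta+1/2}]$ for large $n$. This proves the bound on $D_{\widehat M}$. Moreover, $r=\max\{r_n(\widehat M),r_n(M_*)\}$ satisfies
$$A_0\sqrt r\le\theta_n\qquad\text{and}\qquad r\le C\sqrt L\,n^{-\nu},\tag{11}$$
by the definition of $\theta_n$ and by (10) respectively.

*Step 2: comparison of the two models.* Both (2) and (7) apply to $\widehat M$ and $M_*$. For these models $\Delta\le CrR\le Cr(\ell+\Delta)$. Since $r\to0$ by (11), it follows that $\Delta\le Cr\ell$. Using (5) and $d\le R\le\ell+\Delta$, we obtain
$$|\operatorname{crit}-\ell|\le|\operatorname{pen}-2d|+2\Delta\le2\delta d+2\Delta\le2\delta\ell+3\Delta\le(2\delta+a)\ell,$$
where $a=Cr$. Consequently
$$(\kappa-a)\,\ell(\widehat M)\le\operatorname{crit}(\widehat M)\le\operatorname{crit}(M_*)\le(1+2\delta+a)\,\ell(M_*).$$
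For large $n$ we have $a\le\kappa/2$, and then
$$\frac{1+2\delta+a}{\kappa-a}=\frac{1+2\delta}{\kappa}+\frac{2a}{\kappa(\kappa-a)}\le\frac{1+2\delta}{\kappa}+\frac{4a}{\kappa^2}.$$
Finally, (11) gives $a\le C\sqrt L\,n^{-\nu}$ and, for large $n$, $a=Cr\le A_0\sqrt r\le\theta_n$. This proves both forms of (3). ∎

### 4.4 Probabilistic Tools

Both lemmas are classical. The first is Chernoff's bound in Bernstein's form.

**Lemma 7.** *Let $S$ and $v\ge0$ be as in one of the following cases.*

*(i) $S=N-v$, where $N$ is Poisson with mean $v$.*

*(ii) $S=\sum_i(X_i-\mathbb EX_i)$, where the $X_i$ are finitely many independent variables with $\sum_i\mathbb E[X_i^2e^{|X_i|}]\le v$.*

*Then, for every $x>0$,*
$$\mathbb P\left(|S|>2\max(\sqrt{vx},x)\right)\le2e^{-x}.$$

**Proof.** In both cases $\ln\mathbb Ee^{tS}\le vt^2$ for $|t|\le1$. In case (i), the left side equals $v(e^t-1-t)$. In case (ii), the inequalities $e^y\le1+y+y^2e^{|y|}$ and $\ln z\le z-1$ give
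$$\ln\mathbb Ee^{tX_i}\le t\,\mathbb EX_i+t^2\,\mathbb E[X_i^2e^{|X_i|}],$$
and we sum over $i$. Now apply Markov's inequality to $e^{tS}$ and $e^{-tS}$, with $t=\sqrt{x/v}$ if $x\le v$ and $t=1$ otherwise. ∎

The second is the Poisson comparison of [11, Section 5.4].

**Lemma 8.** *Let $N_I$, $I\in\Lambda_M$, be independent Poisson variables with means $nP(I)$. For every set $E$ of vectors of nonnegative integers,*
$$\mathbb P\big((nP_n(I))_I\in E\big)\le e\sqrt n\;\mathbb P\big((N_I)_I\in E\big).$$

**Proof.** If the nonnegative integers $k_I$ sum to $n$, then
$$\mathbb P\big(nP_n(I)=k_I\text{ for all }I\big)=n!\prod_I\frac{P(I)^{k_I}}{k_I!}=\frac{n!\,e^n}{n^n}\;\mathbb P\big(N_I=k_I\text{ for all }I\big).$$
By concavity of the logarithm, $\ln n!-\frac12\ln n\le\int_1^n\ln t\,dt=n\ln n-n+1$. Hence $n!\,e^n/n^n\le e\sqrt n$. Sum over the vectors of $E$ with total $n$. ∎
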